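\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\title{Residuals, Sign Changes, and the Equivalent Kernels
of Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Sidorenko and Riedel identifies the kernels of type $(q,p)$
which come from local polynomial regression with non-negative weights:
they are the kernels that change sign fewer than $p$ times.
A proof is given in which one identity for the residuals
serves for both directions.
The normal equations are never solved, no uniqueness lemma is used,
and singular regressions need no separate treatment.
Short derivations of the optimal boundary kernel
and of its linear weighting are also included.
\end{abstract}

\section{Introduction}\label{I}

Suppose that a function, $f$, is observed with noise at the points
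$x_1<\ldots<x_N$, and that $f^{(q)}(t)$ is to be recovered from
the observations $y_1,\ldots,y_N$. Fix an integer $p>q\geq 0$.
A kernel smoother returns $\sum_i K_iy_i$, with coefficients chosen to make
the answer exact for polynomials of degree less than $p$.
Local polynomial regression fits such a polynomial to the data by
weighted least squares and returns its $q$th derivative at $t$.

The link between the two methods is old.
Henderson (1916) treated local cubic fits and moving averages
with at most three sign changes.
Loader (1999, Chapter~1) presents Henderson's theorem for fitted values
of any degree. See also M\"uller (1987).
Sidorenko and Riedel (2018a, Theorem~3; 2018b, Theorem~1) showed,
for every $q$ and every design, that a kernel smoother is a local regression
with non-negative weights exactly when it changes sign fewer than $p$ times.
The proofs known to us first compute the kernel of the regression
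from the inverse of a moment matrix, and then match it with the given kernel.

{\em In this note, we prove the theorem without computing the regression.
The two estimates differ by the kernel applied to the residuals,
so it is enough to ask which kernels annihilate all residuals.}

Reasoning with the space of residuals is a classical device in the theory of
linear models (Zyskind (1967), Kruskal (1968)), and we borrow it from there.
Dividing the kernel by a polynomial with the same signs is the
construction of Henderson and of Sidorenko and Riedel.
Our contribution is the shorter route obtained by joining the two.

Section~\ref{II} fixes the definitions.
Section~\ref{III} contains the entire proof of the equivalence theorem.
Section~\ref{IV} recovers the results of Sidorenko and Riedel (2018a)
on the optimal kernel and weighting for a given support.
Section~\ref{V} compares our proof with the earlier ones.

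\section{Kernel Smoothers and Polynomial Fits}\label{II}

Let $\Pi$ be the space of polynomials of degree less than $p$.
For vectors in $\mathbb{R}^N$, we write $\langle a,b\rangle=\sum_i a_ib_i$
and $ab=(a_ib_i)$.
A polynomial used as a vector stands for its values at $x_1,\ldots,x_N$.

A kernel, $K\in\mathbb{R}^N$, is of {\em type} $(q,p)$ if
$\langle K,(x-t)^m/m!\rangle=\delta_{m,q}$ for $0\leq m<p$.
By linearity, these moment conditions say that
\begin{equation}\label{Mom}
 \langle K,g\rangle=g^{(q)}(t)\qquad\mbox{for all } g\in\Pi .
\end{equation}
The $p$th moment is sometimes required to be non-zero.
Our proof applies whatever its value is.
A {\em sign change} of $K$ is an interval $(x_i,x_j)$ such that $K_iK_j<0$
and $K_l=0$ for $i<l<j$. Different sign changes are disjoint intervals.

Given weights $w_i\geq 0$, a {\em fit} to the data $y$ is any $g\in\Pi$
which minimizes
\[
 F(g)=\sum_{i=1}^N w_i\,(y_i-g(x_i))^2 .
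\]
A fit always exists: project $\sqrt{w}\,y$ onto the subspace $\sqrt{w}\,\Pi$.
We call $K$ the {\em equivalent kernel} of $w$ if
$\langle K,y\rangle=g^{(q)}(t)$ for every $y$ and every fit $g$ to $y$.

\section{Equivalence of the Two Estimators}\label{III}

Let $K$ be of type $(q,p)$. Take any weights $w\geq 0$, and consider
the subspace $V=\{wP: P\in\Pi\}$ of $\mathbb{R}^N$. Since
\[
 F(g+sP)=F(g)-2s\langle y-g,wP\rangle+s^2\langle P,wP\rangle
\]
and the last term is non-negative, $g$ is a fit to $y$ exactly when
$y-g\perp V$.
In other words, the pairs (data, fit) are precisely the pairs $(g+r,\,g)$
with $g\in\Pi$ and $r\in V^\perp$. For such a pair, (\ref{Mom}) gives
\begin{equation}\label{Res}
 \langle K,y\rangle-g^{(q)}(t)=\langle K,r\rangle .
\end{equation}
This vanishes for all pairs if and only if $K\in V^{\perp\perp}=V$. Hence
\begin{equation}\label{Crit}
 \mbox{\em $K$ is the equivalent kernel of $w$}
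 \quad\Longleftrightarrow\quad
 K=wP\ \mbox{\em for some }P\in\Pi .
\end{equation}

It remains to count signs.
If $K=wP$ with $w\geq0$, then $P\neq0$ and $P$ has a root inside each
sign change of $K$, so there are at most $p-1$ of them.
Conversely, let $K$ have $m\leq p-1$ sign changes.
Inside each, pick a point $z_l$ other than a data point, and put
$P(x)=\pm\prod_{l=1}^m(x-z_l)$, with the sign of the last non-zero $K_i$.
Then $P\in\Pi$, and $P(x_i)$ has the sign of $K_i$ whenever $K_i\neq0$.
So the weights $w_i=K_i/P(x_i)$ are non-negative, and $K=wP$.
This completes the proof of

\medskip
\noindent{\bf Theorem~1} (Sidorenko and Riedel).
{\em Let $K$ be a kernel of type $(q,p)$.
There are non-negative weights for which the local polynomial regression
of degree $p-1$ has $K$ as its equivalent kernel
if and only if $K$ changes sign at most $p-1$ times.}
\medskip

One may want the whole fitted polynomial to be unique,
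and not only its $q$th derivative at $t$.
This is possible only when $N\geq p$, and then it does not alter the theorem
(see Appendix~B).

\medskip
\noindent{\bf Corollary~2.}
{\em If $N\geq p$, the weights in Theorem~1 can be chosen with at least $p$
of them positive. The fit is then unique.}

\section{The Optimal Boundary Kernel and Its Weighting}\label{IV}

Nothing in this section is needed for Theorem~1.
We show that (\ref{Mom}) and (\ref{Res}) also lead quickly
to the optimal kernel and its weighting.

Let the errors be independent with mean zero and variance $\sigma^2>0$,
let $f^{(p)}(t)\neq0$, and fix the support of the kernel.
For discrete data, we restrict $\langle\cdot,\cdot\rangle$ to the data points
of the support, assume that there are more than $p$ of them,
and set $v=\sigma^2$.
In the continuum limit, $\langle\cdot,\cdot\rangle$ is the inner product of
$L_2[0,2h]$, and $v=\sigma^2/N$.
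In either case, the leading order mean square error is
\[
 R=v\langle K,K\rangle+f^{(p)}(t)^2B^2,\qquad
 B=\langle K,(x-t)^p/p!\rangle .
\]

Following Sidorenko and Riedel (2018a), we use the orthonormal polynomials
$\phi_0,\ldots,\phi_p$, where $\phi_j$ has degree $j$.
They find the coefficients of $K$ from a triangular system,
but the coefficients can be read off directly.
Condition (\ref{Mom}) is the statement that
$\langle K,\phi_j\rangle=\phi_j^{(q)}(t)$ for $j<p$.
Put $b=\langle K,\phi_p\rangle$, and let $c$ be the non-zero constant
$\phi_p^{(p)}$.
Applying (\ref{Mom}) to $\phi_p-c(x-t)^p/p!$ gives $b-cB=\phi_p^{(q)}(t)$.
By Bessel's inequality,
\[
 R\;\geq\; v\sum_{j<p}\phi_j^{(q)}(t)^2+vb^2
   +\frac{f^{(p)}(t)^2}{c^2}\left(b-\phi_p^{(q)}(t)\right)^2 ,
\]
with equality exactly when $K$ lies in the span of $\phi_0,\ldots,\phi_p$.
Minimizing this quadratic in $b$, we obtain

\medskip
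\noindent{\bf Theorem~3.}
{\em On the given support, the unique minimizer of $R$ under the moment
conditions is}
\begin{equation}\label{Opt}
 K=\sum_{j<p}\phi_j^{(q)}(t)\,\phi_j+\theta\,\phi_p^{(q)}(t)\,\phi_p ,
 \qquad \theta=\frac{f^{(p)}(t)^2}{f^{(p)}(t)^2+vc^2}\, .
\end{equation}

Now take the continuum limit with $p=q+2$. Set $u=x/h-1$, $z=t/h-1$,
$\gamma=\frac12(2q+1)!!$, and $\beta=h/h_0$, where
\[
 h_0^{2q+5}=\frac{4(2q+3)(2q+5)\sigma^2\gamma^2}{Nf^{(p)}(t)^2}\, .
\]
By Appendix~A, the kernel (\ref{Opt}) equals $h^{-q-1}G(u)$, where
\begin{equation}\label{Leg}
 G=\gamma\left[L_q+(2q+3)z\,L_{q+1}
  +\frac{(2q+5)\left((2q+3)z^2-1\right)}{2+(2q+3)\beta^{-(2q+5)}}\,L_{q+2}\right]
\end{equation}
and $L_j$ is the $j$th Legendre polynomial.
This is Theorem~1 of Sidorenko and Riedel (2018a).
Their asymptotically optimal kernel is (\ref{Leg}) with $\beta$ replaced by 1.
The next statement is their Theorem~6; we prove it in Appendix~B.

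\medskip
\noindent{\bf Theorem~4.}
{\em For $-1\leq z\leq0$, the asymptotically optimal kernel is the equivalent
kernel of a weighting $1-au$ with $|a|\leq1$,
and it has at most $p-1$ roots in $-1<u<1$.
For $z=-1$, the weighting can be taken as $1-u$.
For $z=0$, each of $1-u$, $1+u$ and $1-u^2$ produces this kernel.}

\section{Comparison of Different Proofs}\label{V}

All the proofs of Theorem~1 discussed here share the count of signs.
By (\ref{Crit}), any admissible weights equal $K/P$ wherever $K\neq0$,
so the choice of a polynomial with the signs of $K$ is inherent in the problem.
The proofs differ in how they reach (\ref{Crit}).

Sidorenko and Riedel take four steps:
{\em (i)} the matrix of the normal equations is non-singular when $p$ weights
are positive;
{\em (ii)} its inverse yields a kernel of the form $wQ$ with $Q\in\Pi$;
{\em (iii)} that kernel satisfies the moment conditions;
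{\em (iv)} by a separate lemma, two kernels $wP$ and $wQ$ with the same
moments coincide.
The matrix proof of Henderson's theorem is shorter.
It replaces {\em (iii)} and {\em (iv)} by substituting $wP$ into the moment
conditions and applying the inverse matrix a second time.
It still rests on {\em (i)} and {\em (ii)},
and it argues the two directions separately.
Section~\ref{III} uses none of the four steps.
The identity (\ref{Res}) replaces them in both directions at once.

The earlier proofs are not long, but their reliance on {\em (i)}
leaves a case over.
Take the data points $-1,0,1$, with $t=0$.
The central difference, $K=(-\frac12,0,\frac12)$, is of type $(1,3)$ and has
one sign change.
Only two of the weights $K_i/P(x_i)$ are positive,
so the $3\times3$ matrix to be inverted is singular.
A proof by inversion needs an additional argument for such kernels,
while Section~\ref{III} applies to them as it stands.

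\section{Conclusion}

In Section~\ref{III}, we have deduced the equivalence theorem,
for all $q<p$ and all designs, from the orthogonality of the residuals
and a count of roots.
In Section~\ref{IV}, we have written the optimal kernel on a given support
in closed form and recovered the linear weighting of the asymptotically
optimal kernel.
We have not considered the joint optimization of shape and halfwidth
in Appendix~B of Sidorenko and Riedel (2018a).

\section*{Appendix~A.\ \ Derivatives of the Legendre Polynomials}

On $[0,2h]$, we have $\phi_j(x)=\sqrt{(2j+1)/(2h)}\,L_j(u)$, so that
\[
 \phi_j^{(q)}(t)\,\phi_j(x)=\frac{2j+1}{2h^{q+1}}\,L_j^{(q)}(z)\,L_j(u).
\]
This is zero for $j<q$. The two highest terms of $L_j$ are
\[
 L_j(u)=\frac{(2j-1)!!}{j!}\,u^j-\frac{(2j-3)!!}{2\,(j-2)!}\,u^{j-2}+\ldots,
\]
where $(-1)!!=1$ and the second term is absent for $j<2$. They give
\[
 L_q^{(q)}=\frac{2\gamma}{2q+1},\qquad
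 L_{q+1}^{(q)}(z)=2\gamma z,\qquad
 L_{q+2}^{(q)}(z)=\gamma\left((2q+3)z^2-1\right),
\]
and $L_{q+2}^{(q+2)}=2(2q+3)\gamma$. From the last value,
\[
 c^2=\frac{2(2q+5)(2q+3)^2\gamma^2}{h^{2q+5}},\qquad
 \theta=\frac{2}{2+(2q+3)\beta^{-(2q+5)}}\, .
\]
Substitution into (\ref{Opt}) yields (\ref{Leg}).

\section*{Appendix~B.\ \ Proofs of Corollary~2 and Theorem~4}

{\bf Proof of Corollary~2.}
If $K$ has at least $p$ non-zero entries, the weights of Section~\ref{III}
will do.
Otherwise, choose $p$ data points which include all those with $K_i\neq0$.
Give them weight 1, and give the others weight 0.
If $P\in\Pi$ interpolates $K$ at the chosen points, then $K=wP$,
and (\ref{Crit}) applies.
Finally, the difference, $d$, of two fits to the same data lies in $V^\perp$.
So $\langle d,wd\rangle=0$, the polynomial $d\in\Pi$ has $p$ roots, and $d=0$.

\medskip
\noindent{\bf Proof of Theorem~4.}
Suppose that $G=WP$, where $P\in\Pi$ and $W$ is a polynomial which is
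non-negative on $[-1,1]$.
The expansion of $F$ in Section~\ref{III}, with integrals in place of sums,
shows that every residual of the regression with weighting $W$
is orthogonal to $WP=G$.
By (\ref{Res}), $h^{-q-1}G$ is the equivalent kernel of $W$.
So we only have to factor $G$.

Like Sidorenko and Riedel, we look at the signs at $\pm1$.
We do so for the reversed polynomial, $H(s)=s^pG(1/s)$,
which also covers the case $(2q+3)z^2=1$, where the degree of $G$ drops.
From $L_j(\pm1)=(\pm1)^j$ and $\beta=1$, we get
\[
 H(\pm1)=\gamma(2q+3)\,z(z\pm1).
\]
Thus $H(1)H(-1)\leq0$, and $H(s)=(s-a)S(s)$ for some $a\in[-1,1]$
and $S\in\Pi$. Reversing again,
\[
 G(u)=(1-au)P(u),\qquad P(u)=u^{p-1}S(1/u)\in\Pi .
\]
The factor $1-au$ is positive on $(-1,1)$, so $G$ has at most $p-1$ roots there.
If $z=-1$, then $H(1)=0$ and we may take $a=1$.
If $z=0$, then $G(1)=G(-1)=0$, so each of $1-u$, $1+u$ and $1-u^2$ divides $G$
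with a quotient in $\Pi$.

\section*{References}

\noindent
Henderson, R. (1916). Note on graduation by adjusted average.
{\em Trans.\ Actuarial Soc.\ Amer.} {\bf 17} 43-48.

\medskip\noindent
Kruskal, W. (1968). When are Gauss-Markov and least squares estimators
identical? A coordinate-free approach.
{\em Ann.\ Math.\ Statist.} {\bf 39} 70-75.

\medskip\noindent
Loader, C. (1999). {\em Local Regression and Likelihood.} New York: Springer.

\medskip\noindent
M\"uller, H. G. (1987). Weighted local regression and kernel methods
for nonparametric curve fitting.
{\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231-238.

\medskip\noindent
Sidorenko, A. and Riedel, K. S. (2018a). Optimal boundary kernels and weightings
for local polynomial regression. arXiv:1803.06044 (manuscript dated 1993).

\medskip\noindent
Sidorenko, A. and Riedel, K. S. (2018b). Sufficient conditions for a linear
estimator to be a local polynomial regression.
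arXiv:1803.06050 (manuscript dated 1993).

\medskip\noindent
Zyskind, G. (1967). On canonical forms, non-negative covariance matrices and
best and simple least squares linear estimators in linear models.
{\em Ann.\ Math.\ Statist.} {\bf 38} 1092-1109.

\end{document}
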